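# Short Proofs for the Two-Edge Connected Hop-Constrained Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-edge connected Hop-constrained Network Design Problem (THNDP) asks for a cheapest subgraph in which each of a given set of node pairs is joined by two edge-disjoint paths of at most $L$ edges. Huygens, Labbé, Mahjoub, and Pesneau proved that, for $L=2,3$, the cut and $L$-path-cut inequalities formulate it as an integer program. We give a short, self-contained proof of this theorem. The Menger-type lemma behind it is obtained by exchanging edges among a few paths, with no auxiliary network and no flow theory. We also shorten their proofs, for every fixed $L\ge2$, that the rooted problem with unit costs is strongly *NP*-hard, and that a rooted-partition inequality on a multiple of $L$ destinations defines no facet when the graph is complete and the polytope is full dimensional.

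**Keywords:** network design; hop-constraints; edge-disjoint paths; integer programming formulation; NP-hardness; facets

## 1. INTRODUCTION

Consider a graph $G=(N,E)$ with edge costs $c\in\mathbb R^E$, an integer $L\ge2$, and a set $D$ of pairs of distinct nodes, the *demands*. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. A set $F\subseteq E$ is *feasible* if $(N,F)$ contains two edge-disjoint $L$-$st$-paths for each $\{s,t\}\in D$. The THNDP asks for a feasible set of least cost. It is *rooted* when one node $s$ belongs to every demand, and the other demand nodes are then called *destinations*. The model describes a network in which traffic must keep a short route after the failure of any one link.

Huygens, Labbé, Mahjoub, and Pesneau [7] formulated the THNDP for $L=2,3$ in the edge variables alone (their Theorem 3). We take this as the main theorem of [7], because their branch-and-cut algorithm depends on it. Its proof there imports the essential step from [9]: when $L\le3$, if no single edge meets all $L$-$st$-paths, then two of these paths are edge-disjoint.

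In this article, we prove the formulation theorem from the definitions, including that step, for arbitrary graphs, demands, and costs. The idea is to separate two paths at their ends first. After that, they can share only a middle edge, and one exchange removes the conflict. We also treat the two complexity results of [7] and the rooted-partition inequalities (Theorems 1, 2, 6, and 12 there). The statements are due to those authors; our contribution lies in the proofs.

Menger-type theorems for paths of bounded length were studied by Lovász, Neumann-Lara, and Plummer [12] and, for edge-disjoint paths, by Exoo [5]. Itai, Perl, and Shiloach [10] treated the algorithmic questions. Dahl [3] introduced the $L$-path-cut inequalities. The closest work to ours is that of Huygens, Mahjoub, and Pesneau [9], who settled the case of one demand for $L=2,3$. Polytopes for an arbitrary number of paths are described by Dahl et al. [4] for $L=2$ and by Bendali et al. [1] for $L=3$, and layered formulations are developed in [2]. Gouveia and Leitner [6] discuss how, for general $L$, surviving a failure differs from having disjoint short paths.

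For $L=3$, the earlier proofs that we know of build a directed network on two copies of the nodes, apply the max-flow min-cut theorem, and translate flows and cuts back to $G$. That method handles any number of paths. Ours is specific to the two paths that the THNDP requires, and needs none of these three steps.

Graphs are finite, undirected, and loopless, and parallel edges are allowed. Paths do not repeat nodes, and the *length* of a path is its number of edges. For $W\subset N$, the set of edges with exactly one endnode in $W$ is written $\delta(W)$. It is an *$st$-cut* if $s\in W$ and $t\notin W$. For a partition $\Pi$ of $N$, the set of edges joining different classes is written $\Delta_\Pi$. We put $x(A)=\sum_{e\in A}x(e)$ and denote the incidence vector of $F$ by $x^F$. The convex hull of the incidence vectors of feasible sets is $P_G(D,L)$.

The sections follow the order of [7]. Section 2 concerns complexity. Section 3, which can be read on its own, proves the main theorem. Sections 4 and 5 deal with the rooted-partition inequalities, and Section 6 concludes.

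## 2. COMPLEXITY OF THE ROOTED PROBLEM

The reduction in [7] starts from the dominating set problem and first brings an optimal solution into a normal form. We use a variant of the same construction, starting from the minimum vertex cover problem, which is *NP*-hard [11]. A direct count then applies to every feasible set.

**Theorem 1.** *For every fixed $L\ge2$, the rooted THNDP is strongly NP-hard, even on simple graphs with unit costs.*

**Proof.** Let $H=(U,A)$ be a simple graph whose smallest vertex cover has size $\tau$. Take the nodes of $U$, a root $s$, and a destination $t_a$ for each $a\in A$, and join $s$ to all these other nodes. For each $a=uv\in A$, connect $t_a$ to $u$ and to $v$ by two *legs*, that is, paths of length $L-1$ with new internal nodes. Let $E_a$ consist of $st_a$ and the edges of these two legs. We show that the optimal value is $L|A|+\tau$.

Given a vertex cover $C$, take the edges $su$ with $u\in C$ and, for each $a$, the edge $st_a$ and one leg from $t_a$ to $C$. This set is feasible and has $L|A|+|C|$ edges.

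Conversely, let $F$ be feasible and put $C=\{u\in U: su\in F\}$. One of the two edge-disjoint paths from $t_a$ to $s$ must start along a leg. It reaches an endnode $u$ of $a$ after $L-1$ edges, so its next edge is $us$. Hence $C$ is a vertex cover. This leg and the first edge of the other path give $L$ edges of $F\cap E_a$. The sets $E_a$ are pairwise disjoint and contain no edge $su$ with $u\in U$. Thus $|F|\ge L|A|+|C|\ge L|A|+\tau$. ■

The next result uses the lower bound of Theorem 4, proved in Section 4. The construction is that of [7].

**Theorem 2.** *For every $L\ge2$, the rooted THNDP on a complete graph with unit costs is solvable in polynomial time. With $d\ge2$ destinations, its optimal value is $d+\lceil d/L\rceil$.*

**Proof.** Let $d\ge2$. Theorem 4, applied with each destination as a class by itself, gives the lower bound. To attain it, split the destinations into $\lceil d/L\rceil$ groups, all of size $L$ except possibly the last. For each group of size at least two, take a cycle on $s$ and the nodes of the group. If the last group is a single node, join it to $s$ and to a neighbor of $s$ on the first cycle. The result is feasible, and each group costs its size plus one.

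If $d=1$, an optimal solution is a pair of parallel edges between the demand nodes if one exists, and otherwise a triangle through them. If neither exists, the instance is infeasible. ■

## 3. THE INTEGER PROGRAMMING FORMULATION

Let $(V_0,\dots,V_{L+1})$ be a partition of $N$ into nonempty sets with $s\in V_0$ and $t\in V_{L+1}$. The associated *$L$-$st$-path-cut* is the set of edges joining classes $V_i$ and $V_j$ with $|i-j|>1$. The formulation consists of the constraints

$$x(\delta(W))\ge2\qquad\text{for each }\{s,t\}\in D\text{ and each }st\text{-cut }\delta(W),\tag{1}$$

$$x(T)\ge2\qquad\text{for each }\{s,t\}\in D\text{ and each }L\text{-}st\text{-path-cut }T.\tag{2}$$

We begin with the lemma that [7] quotes from [9].

**Lemma 1.** *Let $L\in\{2,3\}$. If a graph contains an $L$-$st$-path, and no edge lies on all its $L$-$st$-paths, then it contains two edge-disjoint $L$-$st$-paths.*

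**Proof.** Call the $L$-$st$-paths *short*, and read them from $s$ to $t$. Such a path has exactly one edge at $s$, its first, and exactly one edge at $t$, its last.

*There are two short paths with different first edges and different last edges.* Take a short path $P_0$ with first edge $g$ and last edge $h$. Let $P_1$ be a short path avoiding $g$, and $P_2$ a short path avoiding $h$. If $P_1$ does not end with $h$, choose $P_0,P_1$. If $P_2$ does not start with $g$, choose $P_0,P_2$. Otherwise choose $P_1,P_2$, since only $P_2$ starts with $g$ and only $P_1$ ends with $h$.

Call the chosen paths $P$ and $Q$. If they are edge-disjoint, we are done. A common edge $f$ is incident to neither $s$ nor $t$, so it is the middle edge of both, and we may write
$$P=(p,f,p'),\qquad Q=(q,f,q'),\qquad p\ne q,\quad p'\ne q'.$$

CASE 1. *$P$ and $Q$ traverse $f$ in opposite directions.* Then $(p,q')$ and $(q,p')$ are edge-disjoint short paths.

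CASE 2. *They traverse $f$ in the same direction.* Then $p$ is parallel to $q$, and $p'$ is parallel to $q'$. Take a short path $R$ avoiding $f$. As $R$ has only one edge at $s$ and one at $t$, it misses some $a\in\{p,q\}$ and some $b\in\{p',q'\}$. So $R$ and $(a,f,b)$ are edge-disjoint short paths. ■

The first step above is König's matching theorem for matchings of size two, proved directly. Case 1 is the familiar cancellation of opposite traversals of an edge. To finish, we use distance classes as in [7], applied now to every single-edge deletion.

**Theorem 3 (Main theorem).** *Let $L\in\{2,3\}$. For any graph $G=(N,E)$ and any demand set $D$, a set $F\subseteq E$ is feasible if and only if $x^F$ satisfies (1) and (2). Hence, for every cost vector $c$, the THNDP is equivalent to*
$$\min\{cx:\ x\text{ satisfies (1) and (2)},\ x\in\{0,1\}^E\}.$$

**Proof.** Every $st$-path meets every $st$-cut. An $st$-path that avoids an $L$-$st$-path-cut advances by at most one class per edge, so it has length at least $L+1$. Thus two edge-disjoint $L$-$st$-paths supply two edges to each cut of either kind, and feasible sets satisfy (1) and (2).

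Conversely, let $x^F$ satisfy (1) and (2), and fix $\{s,t\}\in D$. By (1), $F$ is nonempty. By Lemma 1, it suffices to show that $H=(N,F\setminus\{e\})$ contains an $L$-$st$-path for every $e\in F$.

Suppose this fails for some $e$. For $0\le i\le L$, let $V_i$ be the set of nodes at distance $i$ from $s$ in $H$. Let $V_{L+1}$ contain the remaining nodes, among them $t$. No edge of $H$ joins two classes whose indices differ by more than one.

If every class is nonempty, the classes define an $L$-$st$-path-cut containing no edge of $H$. If some $V_i$ is empty, then $1\le i\le L$, and $\delta(V_0\cup\dots\cup V_{i-1})$ is an $st$-cut containing no edge of $H$. In either case, the cut contains no edge of $F$ except possibly $e$. This contradicts (2) or (1). ■

## 4. ROOTED-PARTITION INEQUALITIES

Let $\{s,t_1\},\dots,\{s,t_k\}$ be distinct demands, with $k\ge1$. Let $\Pi=(V_0,\dots,V_k)$ be a partition of $N$ with $s\in V_0$ and $t_i\in V_i$ for $i=1,\dots,k$. The corresponding *rooted-partition inequality* is

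$$x(\Delta_\Pi)\ge k+\lceil k/L\rceil.\tag{3}$$

In [7], validity is proved by repeatedly contracting a short cycle. The case of equality, when $L$ divides $k$, is treated separately through three claims about cycles. We rewrite the contraction argument as an ear decomposition, in the manner of Robbins [13], and start each ear at the root whenever possible. With this rule, the case of equality follows from the same count.

**Theorem 4.** *For every $L\ge2$, inequality (3) is valid for $P_G(D,L)$. If $L$ divides $k$ and $F$ is a feasible set for which (3) is tight, then $|F\cap\delta(V_i)|=2$ for $i=1,\dots,k$.*

**Proof.** Let $F$ be feasible. Form $H$ from $(N,F)$ by shrinking each $V_i$ to a node $v_i$ and discarding loops, so that the edge set of $H$ is $F\cap\Delta_\Pi$. Shrinking turns a path into a walk that uses a subset of its edges and is no longer. Hence each $v_i$ with $i\ge1$ is joined to $v_0$ in $H$ by two edge-disjoint paths of length at most $L$.

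Start with $S=\{v_0\}$. While some node of $H$ lies outside $S$, choose an edge $f=uv$ with $u\in S$ and $v\notin S$, *taking $u=v_0$ if possible*. Follow a path of length at most $L$ from $v$ to $v_0$ that avoids $f$, and stop at its first node in $S$. The part followed has $p\le L$ edges and $p$ nodes outside $S$. Together with $f$, it forms an *ear* with $p+1$ edges, each having an endnode outside $S$. Add the $p$ new nodes to $S$.

The ears are pairwise edge-disjoint, because earlier ears always lie inside the current set $S$. If there are $r$ of them, then
$$k\le rL\qquad\text{and}\qquad |F\cap\Delta_\Pi|\ge k+r.$$
This proves (3).

Now suppose that $|F\cap\Delta_\Pi|=k+k/L$. Then $r=k/L$, every ear has $p=L$, and the ears contain all edges of $H$. When $p=L$, the path was followed all the way to $v_0$, so its last edge joined $v_0$ to a node outside $S$. Our rule therefore gave $u=v_0$. Thus every ear is a cycle consisting of $v_0$ and its own new nodes, and each of $v_1,\dots,v_k$ has degree two in $H$. ■

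## 5. A NECESSARY CONDITION FOR FACETS

As in Section 5 of [7], we assume here that $G$ is complete and that $P_G(D,L)$ is full dimensional.

**Theorem 5.** *Under these assumptions, if $L\ge2$ divides $k$, then (3) does not define a facet of $P_G(D,L)$.*

**Proof.** By Theorem 4, the face defined by (3) satisfies both $x(\Delta_\Pi)=k+k/L$ and $x(\delta(V_1))=2$. Note that $k\ge2$. An edge $st_1$ occurs in both equations, whereas an edge $st_2$ occurs only in the first. Their left-hand sides are therefore linearly independent, and the face has dimension at most $|E|-2$. ■

## 6. CONCLUDING REMARKS

We have proved the formulation theorem of [7] for $L=2,3$ without appeal to any outside result. The bound on $L$ is used only in Lemma 1, where an edge incident to neither $s$ nor $t$ must be the middle edge of its path. The bound cannot be dropped, since constraints (1) and (2) no longer suffice for $L=4$; see [8, 9].

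Sections 2, 4, and 5 hold for every $L\ge2$, and their only outside ingredient is the hardness of vertex cover. We have not revisited the other inequality classes of [7], its remaining facet results, or its separation routines.
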